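\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theomain}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{coro}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rema}[prop]{Remark}
\newtheorem{exem}[prop]{Example}
\newenvironment{important}{\begin{quote}\itshape}{\end{quote}}
\newcommand{\R}{\mathbb{R}}

\title{Convergence to the Condorcet winner in synchronous iterative voting: a classification of additive rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} We study synchronous iterative voting under an arbitrary neutral additive rule: ballots are vectors of marks, and the highest total wins. Voters have strict preferences and follow the analogue of Laslier's Leader Rule. After each poll, the same fraction $p\in(0,1)$ of each voter type revises its ballot. We assume that no majority duel is tied.

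For four candidates or more, we determine the rules under which, for every $p$, every profile and every initial poll, an existing Condorcet winner eventually leads all polls. They are exactly the rules in which a ballot separating two candidates as much as possible must put all other candidates halfway between them. Examples are Best--Worst Voting (one vote for and one vote against) and Quadratic Voting with a fixed budget. Under these rules the leader enters the top cycle within an explicit time, and this survives small polling errors and small deviations of the voters.

Every other rule fails on some profile, for each $p$ close enough to $1$. Approval, Range, Plurality, Veto and Borda fail for each $p\in(0,1)$. We also classify the rules for three candidates.
\end{abstract}

\section{Introduction}

\paragraph*{Polls and strategic voters.}
A poll tells a voter which ties for first place are the least improbable, and thus where her ballot may matter. When many voters act on this information, the next poll differs from the first and calls for new adjustments. Kloeckner \cite{Kloeckner} names the resulting dynamical system the \emph{Polling Dynamics}. The process is \emph{synchronous}, in that all voters react to the same poll before the next one is published. It gives a way to judge a voting rule by the candidates toward whom it drives a strategic electorate.

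\paragraph*{Is Approval Voting to blame?}
Laslier \cite{Laslier} showed that a rational voter in a large Approval election follows the \emph{Leader Rule}. She approves the candidates she prefers to the leader, and approves the leader if she prefers her to the runner-up. He also showed that when a Condorcet winner exists, equilibria exist and all elect her. Kloeckner found that the electorate may never get there: with four candidates, polls can cycle forever without the Condorcet winner coming first. These cycles persist when only a large enough fraction of the voters revise after each poll. He also gave cycles for Plurality, Instant Run-Off and Condorcet methods, each with a heuristic chosen for the occasion.

This leaves open whether the defect belongs to these particular rules or to strategic reaction to polls as such. Is there a simple voting rule under which such voters always find the Condorcet winner? Would Approval Voting become such a rule if fewer voters revised after each poll?

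\paragraph*{Additive rules.}
We answer these questions in the class of \emph{additive rules}. Such a rule is given by any compact set of vectors of marks that treats the candidates symmetrically. The class contains all positional rules, as well as Approval, Range, Cumulative and Quadratic Voting. No heuristic has to be invented for each of them: the reasoning on pivot probabilities that yields the Leader Rule singles out a ballot in every additive rule (Section \ref{s:LR}). We assume that voters have strict preferences, that no majority duel is tied, and that after each poll a fraction $p\in(0,1)$ of each voter type switches to this ballot.

\paragraph*{Description of the main results.}
Say that an additive rule is a \emph{duel rule} if every ballot that maximizes the difference between the marks of two candidates gives all others the midpoint mark. The simplest example is Best--Worst Voting, where each voter gives $+1$ to one candidate and $-1$ to another. Quadratic Voting, where marks are real numbers with a bounded sum of squares, is another one.

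Our first main result (Theorem \ref{t:duel} in Section \ref{s:duel}) is that under a duel rule, for any $p$ and any initial poll, the leader belongs to the top cycle after an explicit number of polls. In particular an existing Condorcet winner takes the lead and keeps it. The conclusion is robust to small perturbations. It therefore holds with high probability for large finite electorates observed through large sampled polls.

Our second main result (Theorem \ref{t:other} in Section \ref{s:other}) is the converse. With at least four candidates, every other additive rule fails for each $p$ close enough to $1$: on some profile, the Condorcet winner is out of first place infinitely often. If the rule never unseats a leading Condorcet winner, as is the case for Approval Voting, then for \emph{every} $p\in(0,1)$ there are a profile and an initial poll from which she never leads. The profiles may depend on $p$.

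\begin{important}
In this model, with four candidates or more, an additive rule brings the polls to the Condorcet winner at every revision rate if and only if it is a duel rule.
\end{important}

Under a duel rule the polls themselves never settle. The losers keep taking turns in second place, and this is how the Condorcet winner gets her chance. It follows that, with four candidates or more and $p$ close to $1$, no additive rule always converges to an \emph{equilibrium} in which she is the sole leader (Corollary \ref{c:equilibrium}).

\paragraph*{Brief overview of the literature.}
Most work on iterative voting lets one voter move at a time. Convergence then holds for Plurality under suitable restrictions \cite{MPRJ} and fails for many scoring rules \cite{LR}. For synchronous Plurality, Weigel, Berriaud and Wattenhofer \cite{WBW} obtain both convergence to two-candidate races and cycles near ties.

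Our voters come from the model of Myerson and Weber \cite{MW}; see \cite{LMOP} for another justification of the Leader Rule. Smith \cite{Smith} already considered arbitrary compact sets of ballots, filled in greedily in the order of a poll. His voters compare each candidate to a moving average instead of the leader. The closest comparisons between rules concern three candidates. Myerson \cite{Myerson} compares the equilibria of scoring rules in Poisson games. Durand, Macé and Núñez \cite{DMN} find numerically that an adaptive process almost always elects the Condorcet winner under Approval Voting, but not under Plurality or Veto.

That successive majority duels end in the top cycle is classical \cite{Miller}. There are also multi-stage procedures \cite{BSW} and urn processes \cite{BB} designed to reach the Condorcet winner. In Theorem \ref{t:duel} there is a single election, and the duels arise from the voters' reaction to polls. Best--Worst Voting has been studied axiomatically \cite{GMM} and in models of electoral competition \cite{CS}. Quadratic ballots were introduced to elicit intensities of preference \cite{HZ,LW}. To our knowledge, their convergence to the Condorcet winner had not been noticed.

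\section{Polling Dynamics for additive rules}

\subsection{Notation}

Let $A$ be a set of $m\ge3$ candidates and $\mathcal L(A)$ the set of linear orders on $A$. A \emph{profile} is a probability vector $w$ on $\mathcal L(A)$. The \emph{margin} of $\alpha$ over $\gamma$ is
\[M(\alpha,\gamma)=w(\alpha\succ\gamma)-w(\gamma\succ\alpha),\]
and $\alpha$ \emph{beats} $\gamma$ when it is positive. The profile is \emph{strict} when no margin between distinct candidates vanishes. A \emph{Condorcet winner} beats all other candidates. The \emph{top cycle} $T$ is the smallest non-empty set whose members beat all non-members; it is reduced to the Condorcet winner when there is one. We write $\lVert\cdot\rVert$ for the supremum norm.

An \emph{additive rule} is a compact set $\mathcal B\subset\R^A$ of ballots, invariant under permutations of $A$ and containing a non-constant vector. The candidate with the highest average mark wins. We rescale $\mathcal B$ so that the largest possible difference between two marks of a ballot is $2$. Adding a constant to a ballot changes nothing, so we work with $K=\mathcal B+\R(1,\dots,1)$ and represent each ballot by a vector of $[-1,1]^A$.

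Everything will depend on the marks that remain available to a voter who separates two candidates as much as she can:
\[F=\big\{(x_3,\dots,x_m)\ \big|\ (1,-1,x_3,\dots,x_m)\in K\big\}.\]
This is a non-empty compact subset of $[-1,1]^{m-2}$, invariant under permutations. We denote by $f^-$ and $f^+$ the least and greatest values of a coordinate on $F$.

\begin{defi}
An additive rule is a \emph{duel rule} when $F=\{0\}$.
\end{defi}

\begin{exem}
With $(e_\alpha)$ the canonical basis of $\R^A$, we have:
\[\begin{array}{lll}
\text{Rule}&\text{Ballots}&F\\\hline
\text{Approval}&\{-1,1\}^A&\{-1,1\}^{m-2}\\
\text{Range}&[-1,1]^A&[-1,1]^{m-2}\\
\text{Plurality}&2e_\alpha&\{(-1,\dots,-1)\}\\
\text{Veto}&-2e_\alpha&\{(1,\dots,1)\}\\
\text{One vote, for or against}&\pm2e_\alpha&\{\pm(1,\dots,1)\}\\
\text{Borda}&\text{evenly spaced marks}&\text{permutations of }(1-\frac{2i}{m-1})_{1\le i\le m-2}\\
\text{Best--Worst}&e_\alpha-e_\gamma\ (\alpha\ne\gamma)&\{0\}\\
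\text{Quadratic}&\sum x_\alpha^2\le2&\{0\}
\end{array}\]
Best--Worst Voting is the only positional duel rule.
\end{exem}

\subsection{The Leader Rule for an arbitrary set of ballots}\label{s:LR}

Suppose that a poll ranks the candidates in the order $\pi=(\pi_1,\dots,\pi_m)$, and index marks by positions in this ranking. We call $\pi_1$ the \emph{leader}. The \emph{signs} of a voter are $s=(s_2,\dots,s_m)$, where $s_k=1$ if she prefers $\pi_k$ to the leader and $s_k=-1$ otherwise. We also set $s_1=-s_2$.

\begin{defi}
The \emph{response} $\sigma(s)$ is the ballot $x\in K$ that maximizes $s_2(x_2-x_1)$, then maximizes $s_3(x_3-x_1)$ among those maximizers, and so on up to $s_m(x_m-x_1)$. It is made unique by the normalization $x_1+x_2=0$.
\end{defi}

For Approval Voting $\sigma_k(s)=s_k$, which is the Leader Rule.

Let us explain why this is the rational ballot in general. In the model of \cite{MW}, a voter has utility $U_k$ for $\pi_k$. She attributes a probability $q_{kl}=q_{lk}>0$ to a tie for first place between $\pi_k$ and $\pi_l$, and she maximizes
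\[G(x)=\sum_{k<l}q_{kl}(U_k-U_l)(x_k-x_l).\]
Trust in the poll is expressed by the \emph{ordering condition}: for some small $\varepsilon>0$, one has $q_{jl}\le\varepsilon q_{jk}$ whenever $k<l$ and $j\notin\{k,l\}$.

\begin{lemm}
Assume that $\mathcal B$ is finite and that the $U_k$ are distinct. Under the ordering condition with $\varepsilon$ small enough, $\sigma(s)$ is the only maximizer of $G$ up to an additive constant.
\end{lemm}

\begin{proof}
Let $x$ be a ballot such that $d=\sigma(s)-x$ is not constant, and let $k$ be the first index with $d_k\ne d_1$. By definition of the response, $(U_k-U_1)(d_k-d_1)>0$. In $G(d)$, the terms with both indices less than $k$ vanish. All remaining terms, except that of the pair $(1,k)$, carry a probability at most $\varepsilon q_{1k}$. Hence $G(d)>0$ for small $\varepsilon$.
\end{proof}

For an infinite duel rule such as Quadratic Voting, $G/q_{12}$ tends uniformly to $(U_1-U_2)(x_1-x_2)$ as $\varepsilon\to0$, so the normalized optimal ballots tend to $\sigma(s)$. For other infinite rules, we take $\sigma$ as the definition of the voters' heuristic.

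\begin{lemm}\label{l:response}
The response has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\sigma_1(s)=s_1$, $\sigma_2(s)=s_2$, and $\sigma_3(s)$ is $f^+$ or $f^-$ according to the sign $s_3$.
\item For $k\ge3$, $\sigma_k(s)$ lies in $[f^-,f^+]$ and depends only on $(s_3,\dots,s_k)$.
\item For all $k<l$, $s_k\big(\sigma_k(s)-\sigma_l(s)\big)\ge0$.
\end{enumerate}
\end{lemm}

\begin{proof}
The first maximization gives $(x_1,x_2)=(-s_2,s_2)$. By symmetry it leaves $(x_3,\dots,x_m)$ free in $F$, whatever $s_2$ is. The next steps maximize $s_3x_3$, then $s_4x_4$, and so on, whence (a) and (b). Property (c) is clear for $k\le2$. For $k\ge3$, exchanging the marks in positions $k$ and $l$ gives an element of $F$ with the same earlier marks, so it cannot increase $s_kx_k$.
\end{proof}

\subsection{Polling Dynamics}

Given a profile $w$ and a ranking $\pi$, let $v(w,\pi)\in[-1,1]^m$ be the average of the voters' responses. Let $V(w,\pi)\in\R^A$ be the same vector indexed by candidates, so that $V_{\pi_k}=v_k$. Both are linear in $w$, and
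\begin{equation}\label{e:duel}
v_1=-v_2=M(\pi_1,\pi_2).
\end{equation}
When this margin is not zero, we speak of the \emph{duel winner} and the \emph{duel loser} among $\pi_1,\pi_2$.

A \emph{poll} is an average of ballots, that is, a point of $\mathcal O=\operatorname{conv}(K)\cap[-1,1]^A$. This set is compact, convex and invariant under permutations. It is also a neighborhood of $0$. Indeed, differences of elements of $K$ include the constants and all $2(e_\alpha-e_\gamma)$, so $\operatorname{conv}(K)$ has an interior point. Averaging it over permutations and subtracting a constant shows that $0$ is interior.

Suppose that after each poll a fraction $p$ of each voter type adopts its response, independently of current ballots. This is the kind of perturbation used in the examples of \cite{Kloeckner}. By additivity, the polls then evolve on their own.

\begin{defi}
An \emph{orbit} at rate $p\in(0,1)$ is a sequence of polls $r^t$ and rankings $\pi^t$, $t\ge0$, such that $r^t$ is non-increasing along $\pi^t$ and
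\begin{equation}\label{e:dyn}
r^{t+1}=(1-p)\,r^t+p\,V(w,\pi^t).
\end{equation}
A rule is \emph{Condorcet-convergent at rate $p$} if, for every strict profile with a Condorcet winner and along every orbit, she is the leader at all large times.
\end{defi}

Ties in polls may thus be broken in any way. None of our results depends on how this is done.

\section{Robust convergence of duel rules}\label{s:duel}

To allow for perturbations, call \emph{$\varepsilon$-orbit} a sequence $(r^t,\pi^t)$ in which \eqref{e:dyn} holds up to an error of norm at most $\varepsilon$, and $r^t_{\pi^t_k}\ge r^t_{\pi^t_l}-\varepsilon$ for all $k<l$. This covers slightly wrong polls, a small share of voters with arbitrary behavior, and small differences between the revision rates of voter types.

\begin{theomain}\label{t:duel}
Consider a duel rule on $m\ge3$ candidates, a rate $p\in(0,1)$, and a profile all of whose margins are at least $\mu>0$ in absolute value. Let $L$ be the least positive integer such that $2m(1-p)^L<p\mu$, and let $N=(m-1)L+1$.
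\begin{enumerate}[label=(\roman*)]
\item Along every orbit and at every time $t\ge N$, some member of the top cycle is ahead of all non-members by at least $p\mu$.
\item There is $\varepsilon>0$, depending only on $m,p,\mu$, such that the same holds along every $\varepsilon$-orbit with $p\mu/2$ in place of $p\mu$.
\end{enumerate}
In particular, duel rules are Condorcet-convergent at every rate.
\end{theomain}

The idea is that nobody can overtake the Condorcet winner, while the candidates ahead of her push one another down until each has fallen behind her.

\begin{proof}
Since $F=\{0\}$, the vector $V$ gives at least $\mu$ to the duel winner, the opposite amount to the duel loser, and $0$ to everybody else.

Suppose first that the leader at time $t$ is in $T$. Then the duel winner is in $T$, and she is ranked before every candidate outside $T$. She receives at least $\mu$ while they receive at most $0$, so at time $t+1$ she is ahead of them by at least $p\mu$. In particular the leader is again in $T$. To prove (i), it is thus enough to find a time $t\le(m-1)L$ at which the leader is in $T$.

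Assume there is none, fix $a\in T$, and consider only such times. Then $V_a\ge0$, since $a$ is never first and wins the duel when she is second. Set
\[E_t=\{\alpha\ne a\mid r^t_\alpha\ge r^t_a\},\qquad \Delta_t=\sum_{\alpha\in E_t}(r^t_\alpha-r^t_a)\in[0,2m].\]
The set $E_t$ contains the leader and the duel loser. A candidate outside $E_t\cup\{a\}$ is ranked after both the leader and $a$, so she receives $0$. As $p<1$, she stays strictly behind $a$. Hence $E_{t+1}\subset E_t$.

The coordinates of $V$ sum to zero, so $\sum_{\alpha\in E_t}V_\alpha=-V_a\le0$. If $E_{t+1}=E_t$, we therefore have
\[\Delta_{t+1}\le(1-p)\Delta_t\qquad\text{and}\qquad 0\le(1-p)\Delta_t-p\mu,\]
the second inequality because the duel loser has not fallen behind $a$. Thus $E_{t+L}=E_t$ would imply $p\mu\le2m(1-p)^L$, which is false. So $E_t$ loses an element every $L$ steps and $E_{(m-1)L}$ is empty, although it contains the leader. This contradiction proves (i).

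For (ii), we show that when $\varepsilon$ is small, the conclusion holds at the end of any $N$ steps of an $\varepsilon$-orbit. It then applies to the $N$ steps preceding any time $t\ge N$. If this failed, there would be counterexamples of length $N$ with $\varepsilon\to0$. Extract a subsequence along which the rankings are constant and the polls and profiles converge. The limit consists of $N$ steps of an orbit, for a profile whose margins are at least $\mu$ in absolute value, and it contradicts (i). Finally, $V$ is the same for all duel rules, and the argument only uses that polls lie in $[-1,1]^A$. So $\varepsilon$ does not depend on the rule.
\end{proof}

\begin{coro}
In the setting of Theorem \ref{t:duel}, let the profile be that of $n$ voters with arbitrary initial ballots. Suppose that each published poll averages $k$ current ballots, drawn independently and uniformly. Suppose that each voter then adopts her response to it with probability $p$, independently. For every $t\ge N$, an election held at time $t$ is won by a member of the top cycle with probability at least
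\[1-2mN\big(e^{-n\varepsilon^2/2}+e^{-k\varepsilon^2/8}\big).\]
\end{coro}

\begin{proof}
Let $r^t$ be the true average ballot and $\pi^t$ the published ranking. Given the past, $r^{t+1}$ is an average of $n$ independent vectors of $[-1,1]^A$, and its mean is the right-hand side of \eqref{e:dyn}. Apply Hoeffding's inequality to each coordinate during the last $N$ steps. With the stated probability, all errors in \eqref{e:dyn} are at most $\varepsilon$ and all polling errors are at most $\varepsilon/2$. These are then $N$ steps of an $\varepsilon$-orbit.
\end{proof}

\begin{exem}
In the four-candidate example of \cite{Kloeckner}, $a$ is the Condorcet winner, $b$ beats $c$, $c$ beats $d$ and $d$ beats $b$. Under Approval Voting the lead can rotate forever among $b,c,d$. Under a duel rule with $p$ close to $1$, the duel winner comes first, the duel loser comes last, and the others keep their order. For instance
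\[bcda\ \to\ bdac\ \to\ dacb\ \to\ acbd\ \to\ abdc\ \to\ adcb\ \to\ acbd\ \to\cdots\]
In general, $N=m$ as soon as $p>2m/(2m+\mu)$.
\end{exem}

\begin{rema}
The value $p=1$ is singular, because all candidates outside the duel are then exactly tied. If tied candidates keep their previous order, they form a queue as in the example, and the Condorcet winner leads after at most $m-1$ steps. With alphabetical tie-breaking and $m\ge4$, she may never be called to a duel. Any positive amount of inertia removes this artifact.
\end{rema}

\section{Failure of all other rules}\label{s:other}

Say that a rule is \emph{stable} if $v_1\ge v_k$ for all $k$ whenever $\pi_1$ is a Condorcet winner. Since polls can be arbitrarily close to $0$, this amounts to asking that a Condorcet winner who is the sole leader of a poll be the sole leader of the next one. Approval Voting and duel rules are stable.

\begin{theomain}\label{t:other}
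Consider an additive rule on $m\ge4$ candidates that is not a duel rule.
\begin{enumerate}[label=(\roman*)]
\item There is $p_0<1$ with the following property. For each $p\in(p_0,1)$, there are a strict profile with a Condorcet winner and an initial poll such that, along every orbit issued from it, she fails to lead infinitely many polls.
\item If the rule is stable, then for each $p\in(0,1)$ there are a strict profile with a Condorcet winner and an initial poll from which she never leads.
\end{enumerate}
\end{theomain}

The proof splits the rules into three families. Let $w^*$ be the uniform profile. By symmetry, the vector
\[h=v(w^*,\pi)\in\R^m\]
does not depend on $\pi$. It measures what a candidate gets from her position alone. We have $h_1=h_2=0$ and $h_3=(f^++f^-)/2$.

We call the rule \emph{biased} when $h\ne0$ and \emph{balanced} otherwise. For a balanced rule we write $f=f^+=-f^-$; this number is positive unless the rule is a duel rule. A balanced rule with $f>0$ is called \emph{glued} if, for some $k\ge4$,
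\begin{equation}\label{e:glued}
\sigma_k(+,\dots,+,-)=f\qquad\text{and}\qquad\sigma_k(-,\dots,-,+)=-f,
\end{equation}
where the arguments are the signs $s_3,\dots,s_k$. The rule with a single vote, for or against, is glued. We treat in turn the biased rules, the glued rules, and the remaining ones.

\subsection{Biased rules}

\begin{prop}\label{p:biased}
Consider a biased rule on $m\ge3$ candidates. For each $p\in(0,1)$ outside a finite set, one of the following holds for all profiles close enough to $w^*$:
\begin{enumerate}[label=(\alph*)]
\item along every orbit, the leader changes infinitely often;
\item for each candidate, there is a non-empty open set of initial polls from which she never leads.
\end{enumerate}
No rate is excluded if the non-zero entries of $h$ all have the same sign. If they are all negative, then (b) holds.
\end{prop}

\begin{proof}
Let $y^\downarrow$ denote the non-increasing rearrangement of a vector $y$. Rearrangement is $1$-Lipschitz, so $y\mapsto((1-p)y+ph)^\downarrow$ is a contraction of the set of non-increasing vectors. Let $y^*$ be its fixed point. It is the limit of the sorted polls along any orbit of $w^*$, so its permutations belong to $\mathcal O$.

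Consider a profile with $\lVert v(w,\pi)-h\rVert\le\varepsilon$ for all $\pi$. Along any orbit, the sorted polls $y^t=(r^t)^\downarrow$ satisfy
\begin{equation}\label{e:contract}
\lVert y^{t+1}-y^*\rVert\le(1-p)\lVert y^t-y^*\rVert+p\varepsilon.
\end{equation}

Suppose that $y^*_1>0$ and take $\varepsilon<y^*_1/2$. By \eqref{e:contract}, $\liminf y^t_1>\varepsilon$. A candidate who led from some time on would receive at most $h_1+\varepsilon=\varepsilon$ at each step, so the upper limit of her score would be at most $\varepsilon$. Hence (a) holds.

Suppose now that $y^*_1\le0$; this is the case if $h\le0$. The vector $z=(1-p)y^*+ph$ is a rearrangement of $y^*$, say $z_k=y^*_{\tau(k)}$ for a permutation $\tau$. From $y^*_1\ge z_1=(1-p)y^*_1$ we get $y^*_1=0$. Let $j\ge1$ be the number of zero entries of $y^*$. As $h\ne0$, we have $j<m$.

Assume that $h_k\ne0$ for some $k\le j$. Let $\ell\in\{1,\dots,m\}$ be such that $\tau^\ell(k)=k$. Iterating $y^*_{\tau(i)}=(1-p)y^*_i+ph_i$ from $y^*_k=0$ gives
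\[0=\sum_{i=0}^{\ell-1}h_{\tau^i(k)}\,(1-p)^{\ell-1-i}.\]
So $1-p$ is a root of a non-zero polynomial of degree less than $m$ whose coefficients are entries of $h$. We exclude the finitely many such rates. There are none if the non-zero entries of $h$ have the same sign.

For the other rates, $z_1=\dots=z_j=0$. Since $z$ is a rearrangement of $y^*$, we have $z_k\le y^*_{j+1}<0$ for all $k>j$. Take $\varepsilon<\lvert y^*_{j+1}\rvert/2$. By \eqref{e:contract}, the condition $\lVert y^t-y^*\rVert\le\varepsilon$ propagates in time. Under it, the next score of the candidate in position $k$ is within $\varepsilon$ of $z_k$. The first $j$ positions are therefore held by the same $j$ candidates forever. A candidate who starts last in such a poll never leads, and (b) holds.
\end{proof}

Strict profiles with a Condorcet winner exist arbitrarily close to $w^*$: add a small weight on any one order. So Proposition \ref{p:biased} does provide counterexamples.

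\subsection{Glued rules}

\begin{prop}\label{p:glued}
For a glued rule, there are a strict profile and an initial poll from which the Condorcet winner is last forever, at every rate $p\in(0,1)$.
\end{prop}

\begin{proof}
Let $k$ be as in \eqref{e:glued}, and consider a voter with $s_3=\dots=s_{m-1}=1$. Her marks in positions $3$ to $k-1$ are those of a voter whose signs $s_3,\dots,s_k$ are $(+,\dots,+,-)$. By Lemma \ref{l:response}(c) and \eqref{e:glued}, they all equal $f$. By \eqref{e:glued} again, on the elements of $F$ that begin with these marks, the minimum of $x_k$ is $f$. By symmetry, so is the minimum of each later coordinate. She thus gives $f$ to all positions from $3$ to $m$, whatever $s_m$ is. In the same way, a voter with $s_3=\dots=s_{m-1}=-1$ gives them all $-f$.

Write $A=\{a,b,c\}\cup D$ with $\lvert D\rvert=m-3\ge1$. Let all voters rank the members of $D$ consecutively and in the same order, so that $D$ behaves as a fourth candidate. By McGarvey's construction \cite{McGarvey}, every small enough antisymmetric matrix is the margin matrix of a profile. Indeed, equal weights on the orders $\alpha\gamma\lambda\lambda'$ and $\lambda'\lambda\alpha\gamma$ affect only the margin between $\alpha$ and $\gamma$. We can thus choose a strict profile with Condorcet winner $a$ and
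\[f\,M(D,b)<M(c,b)<0.\]
For the ranking $\pi=(b,c,D,a)$, all voters have $s_3=\dots=s_{m-1}$, so that
\[v_1>v_2>v_3=\dots=v_m=f\,M(D,b).\]
Since $p<1$, a poll that is strictly decreasing along $\pi$ is followed by another one.
\end{proof}

\subsection{The remaining rules: a rotating lead}\label{s:rotating}

In this subsection $m\ge4$ and the rule is balanced, not glued, and has $f>0$. We borrow from Kloeckner's example the idea of a majority cycle together with a Condorcet winner whose margins are tiny. The difficulty is that $v$ is in general not a function of the margins. We get around it with a perturbation of $w^*$ in which almost all terms cancel.

\paragraph*{The profile.}
Write $A=\{a\}\cup A'$ and $A'=\{b,c\}\cup D$, where $D$ is a list of $m-3$ candidates. Let $D^{\mathrm{rev}}$ be the reversed list. For $d\in D$, let $D_<$ and $D_>$ be the sets of candidates before and after $d$ in $D$. Consider the following signed sum of six orders on $A'$:
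\[\begin{array}{cl|lll}
\text{sign}&\text{order}&\text{above }b&\text{above }c&\text{above }d\\\hline
+&b\,c\,D&\varnothing&b&b,c,D_<\\
+&c\,D\,b&c,D&\varnothing&c,D_<\\
+&D\,b\,c&D&b,D&D_<\\
-&c\,b\,D&c&\varnothing&b,c,D_<\\
-&D\,c\,b&c,D&D&D_<\\
-&b\,D^{\mathrm{rev}}c&\varnothing&b,D&b,D_>
\end{array}\]
In the column of each $\omega\in A'$, four entries cancel. There remain a set $S_\omega$ with sign $+$, and its complement $\bar S_\omega$ in $A'\setminus\{\omega\}$ with sign $-$. Explicitly,
\[S_b=D,\qquad S_c=\{b\},\qquad S_d=\{c\}\cup D_<.\]
None of the sets $S_\omega$ is empty.

Let $Q$ be the signed measure on $\mathcal L(A)$ obtained from this sum by putting $a$ first with weight $\frac12$ and last with weight $\frac12$. Ordering each $S_\omega$ and $\bar S_\omega$ arbitrarily, set
\[R=\sum_{\omega\in A'}\big([S_\omega\,a\,\omega\,\bar S_\omega]-[S_\omega\,\omega\,a\,\bar S_\omega]\big),\qquad w_\delta=w^*+\eta(Q+\delta R)\quad(0\le\delta<\tfrac12),\]
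where brackets denote unit masses. We fix $\eta>0$ so small that all $w_\delta$ are profiles and $[-3\eta,3\eta]^A\subset\mathcal O$.

Let $\pi$ be a ranking with leader $\omega\in A'$. Write $\sigma[S]$ for the response of a voter who prefers exactly the members of $S$ to $\omega$. In $R$, only the term indexed by $\omega$ changes the set of candidates above $\omega$. As $h=0$, we get $v(w_\delta,\pi)=\eta u^\delta$ with
\begin{equation}\label{e:u}
u^\delta=(\tfrac12+\delta)\,\sigma[S_\omega\cup\{a\}]+(\tfrac12-\delta)\,\sigma[S_\omega]-\tfrac12\,\sigma[\bar S_\omega\cup\{a\}]-\tfrac12\,\sigma[\bar S_\omega].
\end{equation}
We call $u^\delta_k$ the \emph{gain} of $\pi_k$. By \eqref{e:duel}, the members of $S_\omega$ have margin $2\eta$ over $\omega$, those of $\bar S_\omega$ have margin $-2\eta$, and $a$ has margin $2\eta\delta$. For $\delta>0$, the profile $w_\delta$ is thus strict and $a$ is its Condorcet winner.

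\begin{lemm}\label{l:gains}
Let $\pi$ be a ranking with leader $\omega\in A'$, and let $k<l$.
\begin{enumerate}[label=(\alph*)]
\item All gains lie in $[-2,2]$. If $a$ is not second, the duel winner gains $2$ and the duel loser $-2$. If $a$ is second, $u^0_1=u^0_2=0$. If $a$ is third, $u^0_3=0$.
\item If $\pi_k\in S_\omega$, then $u^\delta_k\ge u^\delta_l$. If $\pi_k\in\bar S_\omega$, then $u^\delta_k\le u^\delta_l$.
\item If $u^0_k=u^0_l$, then $u^\delta_k\ge u^\delta_l$ for all $\delta$, except perhaps when $k=1$ and $a$ is second.
\end{enumerate}
\end{lemm}

\begin{proof}
Part (a) follows from \eqref{e:u} and Lemma \ref{l:response}(a).

Suppose that $\pi_k\in S_\omega\cup\bar S_\omega$, or that $k=1$ and $a$ is not second. Then $s_k$ takes one value $e$ in the first two terms of \eqref{e:u}, and the value $-e$ in the last two. By Lemma \ref{l:response}(c), $e(u^\delta_k-u^\delta_l)$ is a combination, with positive coefficients, of four non-negative numbers that do not depend on $\delta$. This gives (b), and (c) in these cases.

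If $\pi_k=a$, the derivative of $u^\delta_k-u^\delta_l$ with respect to $\delta$ is
\[(\sigma_k-\sigma_l)[S_\omega\cup\{a\}]-(\sigma_k-\sigma_l)[S_\omega],\]
which is non-negative by Lemma \ref{l:response}(c).
\end{proof}

The next lemma shows that when $a$ is second, some challenger always works her way up and dislodges her.

\begin{lemm}\label{l:wait}
For any $p\in(0,1)$ and $\omega\in A'$, no orbit of $w_0$ has $\omega$ first and $a$ second at all times.
\end{lemm}

\begin{proof}
Consider such an orbit. The marks in positions $k\ge3$ do not depend on $s_2$, so
\[u^0_k=\sigma_k[S_\omega]-\sigma_k[\bar S_\omega].\]
Call \emph{challenger} the best-ranked member of $S_\omega$, and let $\xi_t=\max_{\alpha\in S_\omega}r^t_\alpha$ be her score. If she is third, she gains $2f$. If she is in position $k\ge4$, the third candidate gains $-2f$, while the challenger gains
\[\sigma_k(-,\dots,-,+)-\sigma_k(+,\dots,+,-).\]
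Since the rule is not glued, this is at least $-2f+\kappa$ for some constant $\kappa>0$.

By Lemma \ref{l:gains}(b), each $\lambda\in\bar S_\omega$ gains no more than the challenger, whichever of the two is ranked first. Hence
\[r^{t+1}_\lambda-\xi_{t+1}\le(1-p)(r^t_\lambda-\xi_t),\]
and we may subtract $p\eta\kappa$ from the right-hand side when $\lambda$ is third. If $\lambda$ is third at a late enough time, this difference thus becomes negative. It then stays negative, and $\lambda$ is never third again.

From some time on, the third candidate is therefore the challenger. Then $\xi_{t+1}\ge(1-p)\xi_t+2p\eta f$, so $\liminf\xi_t>0$. But $\xi_t\le r^t_a=(1-p)^tr^0_a\to0$, a contradiction.
\end{proof}

\begin{prop}\label{p:fast}
There is $p_0<1$ such that for each $p\in(p_0,1)$ and each small enough $\delta>0$, the profile $w_\delta$ has an orbit without ties, with periodic rankings, along which $a$ never leads.
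\end{prop}

\begin{proof}
\emph{Step 1: a periodic sequence of rankings.} Given a ranking whose leader is not $a$, sort the candidates by decreasing gain $u^0$, keeping the previous order in case of a tie. By Lemma \ref{l:gains}(a), the new leader is not $a$. Indeed, if $a$ was second, the old leader stays ahead of her; otherwise the new leader is the duel winner. This map of a finite set has a periodic orbit $(\pi^t)_{t\in\mathbb Z}$. Define the periodic polls
\[\bar r^{\,t}(\delta)=p\sum_{i\ge1}(1-p)^{i-1}V(w_\delta,\pi^{t-i}).\]
They satisfy \eqref{e:dyn}, and we need to compare their order with $\pi^t$.

\emph{Step 2: the case $\delta=0$.} Call two candidates \emph{twins} if their gains $u^0$ are equal at all times. Twins are tied in every $\bar r^{\,t}(0)$ and have the same relative order in every $\pi^t$.

Let $\alpha$ precede $\gamma$ in $\pi^t$, and suppose that they are not twins. Let $i\ge1$ be least such that their gains differ at time $t-i$. By the sorting procedure, the gain of $\alpha$ was then the larger one. Let $\theta$ be the least positive difference between two gains $u^0$. Then
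\[\bar r^{\,t}_\alpha(0)-\bar r^{\,t}_\gamma(0)\ge\eta(1-p)^{i-1}\big(p\theta-4(1-p)\big),\]
which is positive for $p>p_0:=4/(4+\theta)$. Fix such a $p$. Then $(\bar r^{\,t}(0),\pi^t)$ is an orbit of $w_0$ in which two candidates are tied exactly when they are twins. In particular, each class of twins occupies consecutive positions.

\emph{Step 3: no twin of $a$ ever leads.} Suppose that a twin $\alpha$ of $a$ leads at some time. Whenever she does, the second candidate is also her twin, so $u^0_1=u^0_2$. By Lemma \ref{l:gains}(a), the second candidate is then $a$. It follows that $a$ comes right after $\alpha$ at all times.

By Lemma \ref{l:wait} and periodicity, there is a time $t$ such that $\alpha$ leads at $t+1$ but not at $t$. At time $t$, $a$ is not second, so the next leader $\alpha$ is the duel winner. Thus $\alpha$ is second and gains $2$, while $a$ is third and gains $0$. This is impossible for twins.

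\emph{Step 4: the case $\delta>0$.} Choose $z\in\R^A$ strictly decreasing along $\pi^0$, with $\lVert z\rVert\le\eta$, and set
\[r^t=\bar r^{\,t}(\delta)+(1-p)^tz\qquad(t\ge0).\]
These vectors lie in $\mathcal O$ and satisfy \eqref{e:dyn} for $w_\delta$. If $\delta$ and $z$ are small enough, the finitely many strict inequalities of Step 2 persist.

Let now $\alpha$ and $\gamma$ be twins, with $\alpha$ first. The exception in Lemma \ref{l:gains}(c) never arises for them. Indeed, if $\alpha$ led with $a$ second, then $a$ would equal $\gamma$ or lie between $\alpha$ and $\gamma$. She would be a twin of the leader, contrary to Step 3. Hence $V_\alpha(w_\delta,\pi^t)\ge V_\gamma(w_\delta,\pi^t)$ for all $t$. As $z_\alpha>z_\gamma$, we get $r^t_\alpha>r^t_\gamma$. So $r^t$ is strictly decreasing along $\pi^t$ for all $t\ge0$.
\end{proof}

Under an additional condition, we can reach all rates.

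\begin{prop}\label{p:slow}
Assume that the gain $u^0$ of $a$ is less than $2$ in every ranking that she does not lead. Then for each $p\in(0,1)$ there is a non-empty open set of initial polls from which $a$ never leads, for all profiles close enough to $w_0$.
\end{prop}

\begin{proof}
Let $g_t=\max_{\alpha\in A'}r^t_\alpha-r^t_a$. Consider first an orbit of $w_0$ and a time at which $g_t>0$. If $a$ is not second, the duel winner is ranked before her and gains more than she does. Then $g_{t+1}\ge\zeta$, for a constant $\zeta>0$ that does not depend on the orbit. If $a$ is second, the leader stays strictly ahead of her. Then $g_{t+1}>0$, and if $a$ is still second, the leader has not changed. With Lemma \ref{l:wait}, we conclude that if $g_0>0$, then all $g_t$ are positive and $g_t\ge\zeta$ for some $t\ge1$. In particular, the open set of polls where $g>\zeta/2$ is not empty.

We claim that for all profiles close enough to $w_0$, every orbit with $g_0>\zeta/2$ has a time $t\ge1$ such that $g_t>\zeta/2$ and $g_0,\dots,g_t$ are all positive. Otherwise, take counterexamples whose profiles tend to $w_0$. By diagonal extraction, we may assume that at each time their polls converge and their rankings are eventually constant. The limit is an orbit of $w_0$ with $g_0>0$. It satisfies the claimed strict inequalities for some $t$, hence so do the counterexamples far enough in the sequence. This is a contradiction.

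Applying the claim repeatedly shows that $g_t>0$ for all $t$.
\end{proof}

\subsection{End of the proof and consequences}

\begin{proof}[Proof of Theorem \ref{t:other}]
Propositions \ref{p:biased}, \ref{p:glued} and \ref{p:fast} cover all rules that are not duel rules, and prove (i).

Let the rule be stable. The inequalities $v_k\le v_1$ still hold when the margins of $\pi_1$ are merely non-negative: add a few voters who rank her first, and pass to the limit. Applied to $w^*$, this gives $h\le0$. If the rule is biased, Proposition \ref{p:biased}(b) therefore applies at every rate. If it is glued, Proposition \ref{p:glued} applies. It remains to check the hypothesis of Proposition \ref{p:slow} for the rules of Section \ref{s:rotating}.

We first show that $\sigma_k$ is non-decreasing in $s_j$ for all $j,k\ge3$. Let $s$ and $s'$ differ only in that $s_j=-1$ and $s'_j=1$. Take an order with signs $s'$ in which $\pi_j$ is just above $\pi_1$. Starting from $w^*$, move a small weight from this order to the order where these two candidates are exchanged. The margins of $\pi_1$ are then non-negative and $v_1=0$. As $h=0$, $v_k$ is a positive multiple of $\sigma_k(s)-\sigma_k(s')$. Hence $\sigma_k(s)\le\sigma_k(s')$.

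Suppose that $a$ is in position $k\ge2$ and that $u^0_k=2$. Then $k\ge4$ by Lemma \ref{l:gains}(a), and \eqref{e:u} forces
\[\sigma_k[S_\omega]=1\qquad\text{and}\qquad\sigma_k[\bar S_\omega\cup\{a\}]=-1.\]
In particular $f=1$. In the first of these responses $s_k=-1$, and in the second $s_k=1$. By monotonicity, $\sigma_k(+,\dots,+,-)=1$ and $\sigma_k(-,\dots,-,+)=-1$. The rule would thus be glued. So Proposition \ref{p:slow} applies, and $w_\delta$ with a small $\delta>0$ proves (ii).
\end{proof}

Theorems \ref{t:duel} and \ref{t:other} together give the classification.

\begin{coro}
For an additive rule on $m\ge4$ candidates, the following are equivalent:
\begin{itemize}
\item it is a duel rule;
\item it is Condorcet-convergent at every rate $p\in(0,1)$;
\item it is Condorcet-convergent at some rates arbitrarily close to $1$;
\item it is stable, and Condorcet-convergent at one rate $p\in(0,1)$.
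\end{itemize}
\end{coro}

\begin{rema}\label{r:classical}
Approval, Range, Plurality, Veto and Borda fail at every rate $p\in(0,1)$ when $m\ge4$, and they do so on open sets of profiles and initial polls. For Plurality and Veto this follows from Proposition \ref{p:biased}. The other three rules satisfy $\sigma(-s)=-\sigma(s)$, so they are balanced, and they are not glued. Proposition \ref{p:slow} applies to them, because $a$ gains $0$ under Approval and Range, and at most $2f<2$ under Borda.

More generally, the proof gives failure at all but finitely many rates, except possibly for unstable balanced rules with $f=1$. An example is the rule where one approves exactly two candidates out of four. We do not know whether some unstable rule is Condorcet-convergent at a particular rate.
\end{rema}

\begin{coro}\label{c:equilibrium}
Consider any additive rule on $m\ge4$ candidates. For each $p<1$ close enough to $1$, there are a strict profile with a Condorcet winner and an initial poll from which the polls do not converge to a poll where she is the sole leader.
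\end{coro}

\begin{proof}
By Theorem \ref{t:other}, we may assume that the rule is a duel rule. Then no orbit of a strict profile converges. Indeed, if $r^t\to r$, then $V(w,\pi^t)\to r$ by \eqref{e:dyn}. For a ranking $\pi$ that occurs infinitely often, $v(w,\pi)$ would thus be non-increasing. But $\min(v_1,v_2)<0=v_3$.
\end{proof}

\subsection{Three candidates}

It is observed in \cite{Kloeckner} that Approval Voting has no bad cycle under the Leader Rule when $m=3$ and $p=1$. This belongs to a one-parameter family of positive results, which runs from Borda ($f=0$) to Approval ($f=1$).

\begin{prop}
Let $m=3$ and $p\in(0,1)$. An additive rule is Condorcet-convergent at rate $p$ if and only if $f^++f^-=0$.
\end{prop}

\begin{proof}
If $f^++f^-\ne0$, then $h$ has exactly one non-zero entry, and Proposition \ref{p:biased} applies at every rate. If $f^+=f^-=0$, Theorem \ref{t:duel} applies. In the remaining case, $v_3=f\,M(\pi_3,\pi_1)$ with $f>0$.

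Let $a$ be the Condorcet winner, and let $b$ beat $c$. When $a$ leads, she alone receives a positive amount, so she leads ever after. Suppose that she never leads. Then $V_a>0>V_c$ at all times, so that eventually $r^t_a>0>r^t_c$. From then on the ranking is $bac$, for which $V_b<0$. The score of $b$ thus becomes negative too, a contradiction.
\end{proof}

\section{Conclusion}

With four candidates or more, the failure that Kloeckner found in Approval Voting is shared by all additive rules but one family, once the revision rate is close to $1$. For the classical rules of Remark \ref{r:classical}, no fixed amount of inertia removes it on all profiles. The exceptions are the duel rules, where a voter who throws her full weight into the race between the two front-runners can neither help nor harm anybody else. Successive polls then act as a sequence of majority duels, which the Condorcet winner ends up winning.

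Three limits of these results deserve attention. First, the response under a duel rule is not sincere: a voter may well vote against a front-runner she likes. Second, like the Leader Rule itself, this response is justified only when the gaps in the poll are large compared with the voters' uncertainty; near ties, intensities of preference would matter. Third, revision rates were taken equal, or nearly so, across voter types. It would be interesting to know how much of Theorem \ref{t:duel} survives without the last two assumptions, and which non-additive rules, such as run-off methods, share its conclusion.

\end{document}
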